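# Depth versus filter size for the bowtie filters of limited-angle tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wavelet basis, the normal operator of the limited-angle Radon transform is a bank of large, bowtie-shaped convolutional filters. This representation underlies the network ΨDONet of Bubba et al. We ask how many ΨDONet layers with $\tau\times\tau$ filters must be composed to reproduce the filter bank with error $\rho$, and we determine this number, up to logarithmic factors, for every $\tau$ and every angular range $[-\Gamma,\Gamma]$. The answer depends on the rational approximations of $\tan\Gamma$. With filters of fixed size, the optimal depth is $\rho^{-1/2+o(1)}$ for almost every angle and $\rho^{-2/3+o(1)}$ for rational slopes. For an irrational slope, the exponent $1/2$ holds exactly when the irrationality exponent is at most $4$. This dependence is caused by weight sharing: with position-dependent weights the exponent is $1/2$ for every angle, and no continuous activation function can lower it.

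## 1 Introduction

Wavelet bases turn pseudodifferential operators (ΨDOs) into almost diagonal matrices. This fact is behind the fast algorithms of Beylkin, Coifman and Rokhlin [2] and several neural network architectures [8, 10]. The normal operator of the planar Radon transform is a standard example. If the rays are restricted to the angles $[-\Gamma,\Gamma]$, with $0<\Gamma<\pi/2$, the normal operator $R_\Gamma^*R_\Gamma$ is the convolution with

$$
\frac{\chi_\Gamma(x)}{|x|},\qquad \chi_\Gamma=\mathbf 1_{\{|x_2|<|x_1|\tan\Gamma\}},\tag{1.1}
$$

and it is not a ΨDO. The kernel jumps across two lines, which carry singularities over long distances and produce streak artifacts [11].

Bubba, Galinier, Lassas, Prato, Ratti and Siltanen [4] expressed the wavelet matrix of this operator through upsampling, downsampling and convolutions with *bowtie* filters. Inserting this expression in the Iterative Soft Thresholding Algorithm (ISTA) gives their network ΨDONet. The central $\tau\times\tau$ part of each filter is learned. The outer part is fixed, and it is the main computational burden of the filter-based implementation. The convergence analysis in [4, Section 2.2] allows the matrix to be replaced by any operator within a small distance $\rho$ of it. Since deep networks usually obtain large filters by composing small ones, it is natural to ask: *how many layers of $\tau\times\tau$ filters are needed to reproduce the bowtie filters with error $\rho$?*

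Several constructions of large filters from small ones are known. Zhou [19] factorizes one-dimensional filters, and He, Li and Xu [12] treat two-dimensional ones with a growing number of channels. In both cases the depth is linear in the filter size, which for our problem is of order $\rho^{-1}$. Convolution pyramids [9] fit small multiscale filters numerically, and Kothari, de Hoop and Dokmanić [15] use a polyphase argument to realize large filters in a U-Net. For ΨDONet itself, Bubba, Ratti and Sebastiani [5] reduce the number of parameters by adapting the filter supports to the streaks. The closest lower bounds come from parallel computing, where Miller and Stout [16] found a square-root law for moving data across a pyramid of processors. We know of no earlier determination of the depth required by (1.1).

In this paper we show that, up to powers of $\log(1/\rho)$, the optimal depth is

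$$
1+\frac{\rho^{-1/2}}{\tau}+\Big(\frac{D_\Gamma(\rho)}{\tau}\Big)^{2/3},
\qquad
D_\Gamma(\rho)=\max_{v\in\mathbb Z^2\setminus\{0\}}\frac1{\rho|v|+|v\cdot\omega|},\tag{1.2}
$$

where $\omega=(\cos\Gamma,\sin\Gamma)$ is the direction of an edge of the bowtie. The upper bound uses only the wavelet subbands already present in ΨDONet. For comparison, a single layer needs $\tau$ of order $\rho^{-1}$ at every angle, while the full-angle operator needs only polylogarithmically many $3\times3$ layers.

The second term in (1.2) is a communication cost of the kind studied in [16]. The third has a different origin. Shared weights make the fine scales of a network commute with small translations. If the edge is close to a rational direction, subsampling then folds many streak frequencies onto each other, and the network can separate them only by passing through coarse subbands. We turn this into a lower bound, with no restriction on the size of the weights, by showing that the outputs produced at a distance have a flat spectrum modulo aliasing.

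Section 2 fixes the setting and Section 3 states the results. The lower bounds are proved in Section 4 and the matching networks are built in Section 5. Section 6 discusses what remains open. Two auxiliary lemmas are proved in the appendices.

## 2 Theoretical background

Constants may depend on $\Gamma$ and on the wavelet and cutoff chosen below, but not on $\rho$, $\tau$ or the resolution. We set $\ell=\log(1/\rho)$, and write $A\lesssim B$ for $A\le CB$ and $A\lessapprox B$ for $A\le C\ell^CB$. We use $e_\xi(x)=e^{2\pi ix\cdot\xi}$ and $\hat f(\xi)=\int f\,\overline{e_\xi}$. A *Gevrey bump* is a compactly supported function with $|\partial^\beta f|\le C^{|\beta|+1}(\beta!)^2$. Its Fourier transform is $O(e^{-c|\xi|^{1/2}})$.

### 2.1 The normal operator in the wavelet domain

Fix a tensor product system of real, compactly supported orthonormal wavelets, for instance Haar or Daubechies wavelets. Let $G_j=2^{-j}\mathbb Z^2$. A *node* is a triple $(j,t,x)$ with scale $0\le j<J$, position $x\in G_j$ and type $t\in\{\mathrm v,\mathrm h,\mathrm d\}$. At scale $0$ we also include the low-pass type $\mathrm f$. The node labels the function $\psi^{(t)}_{j,x}=2^j\psi^{(t)}(2^j(\cdot-x))$, and the nodes with given $(j,t)$ form a *subband*.

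Let $\mathcal H$ be the space of square-summable arrays on the nodes, and let $W:L^2(\mathbb R^2)\to\mathcal H$ be the wavelet transform. We denote by $P_E$ the projection onto the nodes with position in $E$, and by $\Pi_j$ the projection onto those of scale at least $j$. The multiresolution projections in $L^2$ are denoted by $\mathbb P_j$, so that $W^*W=\mathbb P_J$.

Let $\eta$ be an even Gevrey bump equal to $1$ on a large ball, and set

$$
k(x)=\eta(x)\frac{\chi_\Gamma(x)}{|x|},\qquad Tf=k*f,\qquad \mathbf T=WTW^*.
$$

We call $\mathbf T$ the *bowtie filter bank*. Put $\Omega=[0,1)^2$. The ball is taken so large that $\mathbf K=P_\Omega\mathbf TP_\Omega$ does not depend on $\eta$. Then $\mathbf K$ is the matrix of $R_\Gamma^*R_\Gamma$ considered in [4, Proposition 3.1].

The Fourier transform of (1.1) is $|\xi|^{-1}$ times the indicator function of a cone. Hence $|\hat k(\xi)|\lesssim(1+|\xi|)^{-1}$. Together with the Jackson inequality $\|(I-\mathbb P_j)f\|\lesssim2^{-j}\|f\|_{H^1}$ (see [6, Chapter 3]), this gives

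$$
\|Tf\|\lesssim\|f\|_{H^{-1}},\qquad \|T(I-\mathbb P_j)\|=\|(I-\mathbb P_j)T\|\lesssim2^{-j}.\tag{2.1}
$$

Thus scales much finer than $\rho$ are negligible. Throughout, we assume that $\rho$ is sufficiently small and that

$$
2^J\ge \ell^{13}/\rho.\tag{2.2}
$$

### 2.2 Layers with small filters

Let $\tau=2r+1$ with an integer $r\ge1$. Two nodes $(j,t,x)$ and $(j',t',x')$ are *neighbors* if

$$
|x-x'|_\infty\le r\,2^{-\max(j,j')}.
$$

A *local layer* is a bounded real matrix on $\mathcal H$ whose nonzero entries join neighbors. It is *convolutional* if each entry depends only on the two subbands and on $x'-x$.

A convolutional layer therefore has one $\tau\times\tau$ filter for every ordered pair of subbands, applied after upsampling or before downsampling. These are the filter layers of [4]. Each is also a block of the implementation ΨDONet-O with zero threshold and zero step length.

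We define $L_{\rm conv}(\rho,\tau)$ as the least $L\ge1$ for which there are convolutional layers satisfying

$$
\|\Lambda_L\cdots\Lambda_1-\mathbf T\|_{\mathcal H\to\mathcal H}\le\rho.\tag{2.3}
$$

The number $L_{\rm loc}(\rho,\tau)$ is defined in the same way with local layers.

## 3 The optimal depth: formulation and consequences

### 3.1 The depth formula

Write $D=D_\Gamma(\rho)$ for the quantity in (1.2). Clearly $D\le\rho^{-1}$, and Minkowski's convex body theorem gives $D\gtrsim\rho^{-1/2}$.

**Theorem 3.1.** *Let $0<\Gamma<\pi/2$. For all sufficiently small $\rho$, all $J$ satisfying (2.2) and all odd $\tau\ge3$,*

$$
1+\frac{\rho^{-1/2}}\tau+\Big(\frac D{\tau\ell}\Big)^{2/3}\ \lesssim\ L_{\rm conv}(\rho,\tau)\ \lessapprox\ 1+\frac{\rho^{-1/2}}\tau+\Big(\frac D\tau\Big)^{2/3},\tag{3.1}
$$

$$
1+\frac{\rho^{-1/2}}\tau\ \lesssim\ L_{\rm loc}(\rho,\tau)\ \lessapprox\ 1+\frac{\rho^{-1/2}}\tau .\tag{3.2}
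$$

*In both classes, the least $\tau$ for which one layer suffices is comparable to $\rho^{-1}$.*

The theorem follows from Propositions 4.2, 4.3, 4.4 and 5.4.

Recall that the *irrationality exponent* $\nu\in[2,\infty]$ of an irrational number $\alpha$ is the supremum of the $s$ for which $|\alpha-p/q|<q^{-s}$ has infinitely many rational solutions.

**Corollary 3.2.** *Fix $\tau$, and let $\rho\to0$ with $J$ subject to (2.2). If $\tan\Gamma$ is rational, then $L_{\rm conv}=\rho^{-2/3+o(1)}$. If $\tan\Gamma$ is irrational with irrationality exponent $\nu$, then*

$$
\liminf_{\rho\to0}\frac{\log L_{\rm conv}}{\log(1/\rho)}=\frac12,
\qquad
\limsup_{\rho\to0}\frac{\log L_{\rm conv}}{\log(1/\rho)}=\max\Big\{\frac12,\ \frac23\Big(1-\frac1\nu\Big)\Big\}.
$$

*In particular, $L_{\rm conv}=\rho^{-1/2+o(1)}$ if and only if $\tan\Gamma$ is irrational and $\nu\le4$.*

*Proof.* Let $\alpha=\tan\Gamma$. Writing $v=(-p,q)$, we have $v\cdot\omega=(q\alpha-p)\cos\Gamma$, and so

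$$
D^{-1}\asymp\min_{q\ge1}\big(\rho q+\operatorname{dist}(q\alpha,\mathbb Z)\big).
$$

For rational $\alpha$ this gives $D\asymp\rho^{-1}$.

Let $\alpha$ be irrational. If $s>\nu$, then $\operatorname{dist}(q\alpha,\mathbb Z)\ge c_sq^{1-s}$ for all $q$, whence $D\le C_s\rho^{-(1-1/s)}$. If $1<s<\nu$, infinitely many $q$ satisfy $\operatorname{dist}(q\alpha,\mathbb Z)\le q^{1-s}$, and at $\rho=q^{-s}$ we get $D\gtrsim\rho^{-(1-1/s)}$. By (3.1), this determines the upper limit.

If $q_n$ is the denominator of a convergent of $\alpha$, then $\operatorname{dist}(q\alpha,\mathbb Z)\ge1/(2q_n)$ for $1\le q<q_n$. Hence $D\lesssim\rho^{-1/2}$ at $\rho=q_n^{-2}$, which determines the lower limit. ∎

### 3.2 A working example

The experiments in [4] have a missing wedge of $60^\circ$, which corresponds to $\Gamma=60^\circ$. Since $\sqrt3$ is badly approximable, $D\asymp\rho^{-1/2}$. Up to logarithms, Theorem 3.1 gives the following comparison with $\Gamma=45^\circ$.

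| Required resource | $\Gamma=60^\circ$ | $\Gamma=45^\circ$ |
|---|---|---|
| Filter size, one layer | $\rho^{-1}$ | $\rho^{-1}$ |
| Filter size, polylogarithmically many convolutional layers | $\rho^{-1/2}$ | $\rho^{-1}$ |
| Depth, $3\times3$ convolutional layers | $\rho^{-1/2}$ | $\rho^{-2/3}$ |
| Depth, $3\times3$ local layers | $\rho^{-1/2}$ | $\rho^{-1/2}$ |

Almost every real number has $\nu=2$, and so does every irrational algebraic number, by Roth's theorem [18]. If $\Gamma$ is a rational number of degrees, then $\tan\Gamma$ is algebraic, and it is rational only at $45^\circ$ [17, Chapter 3]. Among these angles, $45^\circ$ is therefore the only one whose depth exponent differs from $1/2$.

The exponent $2/3$ can be illustrated by summing the rows of an $N\times N$ array, with $N=M^3$. First, $O(M^2)$ shifts and additions compute $M$ block sums in each row. These $M^4$ numbers fit in an $M^2\times M^2$ subband, and convolutional layers can move them there through an $M\times M$ subband, in $M^2$ batches. Adding the block sums across the $M^2\times M^2$ subband takes another $O(M^2)$ layers. The total is $O(N^{2/3})$.

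## 4 Lower bounds on the depth

In this section the hidden layers may have up to $\kappa\ge4$ subbands per scale, and constants do not depend on $\kappa$. Real matrices are extended to complex arrays when convenient.

### 4.1 Wave packets along an edge of the bowtie

Let $Q_-,Q_+\subset\Omega$ be the closed axis-parallel squares of half-side $\frac1{100}\sin\Gamma\cos\Gamma$ centered at $(\frac14,\frac14)$ and $(\frac14,\frac14)+\frac12\omega$. A vertical strip separates them. Fix smooth functions $a_\pm\ge0$, compactly supported in the interior of $Q_\pm$ and positive at the centers.

The next lemma says that $T$ transports waves with frequency nearly orthogonal to $\omega$ from $Q_-$ to $Q_+$. It is proved in Appendix A.

**Lemma 4.1.** *There are $S_0,c_0>0$ with the following property. Let $v\in\mathbb R^2$ and an integer $S\ge S_0$ satisfy*

$$
|v|\ge1,\qquad 2S|v\cdot\omega|\le1,\qquad N:=S|v|\le c_02^J.
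$$

*Then there are linear maps $F_\pm:\mathbb C^S\to\mathcal H$, with $F_\pm=P_{Q_\pm}F_\pm$, such that*

- *(a) $\|F_\pm\|\lesssim1$ and $\|\mathbf TF_\pm\|\lesssim1/N$;*
- *(b) $\|F_+^*\mathbf TF_-\|_{\rm HS}\gtrsim\sqrt S/N$, where HS denotes the Hilbert–Schmidt norm;*
- *(c) $\|F_+^*w\|^2\le\sum_{s=S}^{2S-1}|\langle W^*w,a_+e_{sv}\rangle|^2$ for all $w\in\mathcal H$;*
- *(d) $\|(I-\Pi_j)F_-\|\le\varepsilon+C_\varepsilon2^j/N$ for all $\varepsilon>0$ and $1\le j\le J$.*

We first apply it to a single layer.

**Proposition 4.2.** *If a local layer $\Lambda$ satisfies $\|\Lambda-\mathbf T\|\le\rho$, then $\tau\gtrsim\rho^{-1}$. Conversely, some convolutional layer with $\tau\lesssim\rho^{-1}$ attains this error.*

*Proof.* Let $j\ge1$ be minimal with $r2^{-j}<\operatorname{dist}_\infty(Q_-,Q_+)$. Take $v=\omega^\perp$ and $S=N=C2^j$, with $C$ a large integer. If $N>c_02^J$, the claim follows from (2.2). Otherwise Lemma 4.1 applies. Locality gives $F_+^*\Lambda\Pi_jF_-=0$, while (a), (b) and (d) give

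$$
\|F_+^*\mathbf T\Pi_jF_-\|\ge\|F_+^*\mathbf TF_-\|-\|\mathbf TF_+\|\,\|(I-\Pi_j)F_-\|\gtrsim1/N.
$$

Hence $\rho\gtrsim1/N\gtrsim1/\tau$.

For the converse, $W\mathbb P_jT\mathbb P_jW^*$ is a convolutional layer with $\tau\lesssim2^j$, and its error is $O(2^{-j})$ by (2.1). ∎

### 4.2 A bound for general networks

A *local network* of depth $L$ is a map computed in layers $0,\dots,L$, in which the value at each node is an arbitrary continuous function of the values at its neighbors in the previous layer. This allows biases, continuous activations, position-dependent weights and zero padding.

The next bound is an analogue of the data movement bound of [16]. The use of the Borsuk–Ulam theorem follows DeVore, Howard and Micchelli [7].

**Proposition 4.3.** *Suppose that a local network $f$ of depth $L$ satisfies $\|P_\Omega f(w)-\mathbf Kw\|\le\rho$ for all real unit vectors $w=P_\Omega w$. Then $\kappa\tau^2L^2\gtrsim\rho^{-1}$.*

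*Proof.* We separate the two squares by a front that advances with the layers. Let $\Delta=\frac12\operatorname{dist}_\infty(Q_-,Q_+)$ and

$$
O_n=\{x:\operatorname{dist}_\infty(x,Q_-)\le n\Delta/L\},\qquad 0\le n\le L.
$$

Call a node of layer $n-1$ a *gate* if it lies in $O_{n-1}$ and has a neighbor outside $O_n$. A gate of scale $j$ satisfies $r2^{-j}>\Delta/L$ and lies within $r2^{-j}$ of the boundary of $O_{n-1}$. The total number $g$ of gates therefore satisfies

$$
g\lesssim L\sum_{2^j<rL/\Delta}\kappa r2^j\lesssim\kappa r^2L^2.
$$

Consider inputs supported in $Q_-$. By induction on $n$, the values of layer $n$ outside $O_n$ are determined by the values at the gates. In particular, so is the output on $Q_+$.

Let $H=P_{Q_+}\mathbf TP_{Q_-}$. By the Borsuk–Ulam theorem, every real $(g+1)$-dimensional space of such inputs contains a unit vector $w$ for which $w$ and $-w$ have the same gate values. Their outputs agree on $Q_+$, so $\|Hw\|\le\rho$. Thus at most $g$ singular values of $H$ exceed $\rho$.

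Now apply Lemma 4.1 with $v=\omega^\perp$ and $S=N=\lfloor c/\rho\rfloor$. The $N\times N$ matrix $F_+^*HF_-$ has norm $O(1/N)$ and squared Hilbert–Schmidt norm $\gtrsim1/N$. Hence it has $\gtrsim N$ singular values of size $\gtrsim1/N$. The same holds for $H$, because $F_\pm$ are bounded. For small $c$ these singular values exceed $\rho$, and so $g\gtrsim\rho^{-1}$. ∎

### 4.3 On the cost of sharing the weights

We now prove the arithmetic bound. Viewing the range of a Hankel operator as a module over the shift, as we do in Step 2, is standard in linear realization theory [13].

**Proposition 4.4.** *If a product $Z=\Lambda_L\cdots\Lambda_1$ of convolutional layers satisfies (2.3), then*

$$
D\lesssim\kappa\,\tau L^{3/2}\log(\tau L).\tag{4.1}
$$

*In particular, $L_{\rm conv}\gtrsim(D/(\tau\ell))^{2/3}$.*

*Proof.* Let $v\in\mathbb Z^2$ attain the maximum in (1.2), and let $S=\lfloor cD\rfloor$ with $c$ small. We may assume $S\ge S_0$. Since $S|v\cdot\omega|\le c$ and $N=S|v|\le c/\rho$, Lemma 4.1 applies.

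We work on the cylinder $\mathbb R\times(\mathbb R/C_0\mathbb Z)$, where $C_0$ is a large fixed integer. The periodized wavelets are orthonormal. Statements (a)–(c) are unchanged, because they involve only functions and arrays supported in a fixed bounded set. The matrices $Z$ and $\mathbf T$ are banded and commute with integer translations, so they act on the cylinder. The bound $\|Z-\mathbf T\|\le\rho$ persists: apply (2.3) to $n$ vertical periods of a periodic array and let $n\to\infty$. For small $c$ we obtain

$$
\|ZF_-\|\lesssim1/N,\qquad\|F_+^*ZF_-\|_{\rm HS}\gtrsim\sqrt S/N.\tag{4.2}
$$

*Step 1: decomposition by the coarsest scale visited.* Set

$$
Z_j=\Pi_j\Lambda_L\Pi_j\cdots\Pi_j\Lambda_1\Pi_j,\qquad E_j=Z_j-Z_{j+1}.
$$

Then $Z=\sum_{j<J}E_j$. The operator $E_j$ acts on the scales $\ge j$ and commutes there with translations by $G_j$. Replacing the projections one at a time gives

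$$
E_j=\sum_{n=0}^L(\Pi_j\Lambda_L\cdots\Pi_j\Lambda_{n+1})(\Pi_j-\Pi_{j+1})(\Lambda_n\Pi_{j+1}\cdots\Lambda_1\Pi_{j+1}).
$$

Thus $E_j=E_j''E_j'$, where $E_j'$ takes values in $g=\kappa(L+1)$ arrays on $G_j$. Both factors are banded and commute with translations by $G_j$.

Choose $b_-<b_+$ with $Q_-\subset\{x_1\le b_-\}$ and $Q_+\subset\{x_1>b_+\}$. Let $P_-$ and $P_+$ be the projections onto these two half-cylinders, and put

$$
\mathcal K_j=\operatorname{ran}(P_+E_jP_-).
$$

This is a finite-dimensional space of finitely supported arrays. It is zero if $rL2^{-j}\le b_+-b_-$, so only $O(\log(\tau L))$ of these spaces are nonzero.

Fix $j$. Let $U$ be the translation to the left by $2^{-j}$, and let $V=P_+U$. Since $VP_+=P_+U$, and $U$ preserves the inputs supported in $\{x_1\le b_-\}$, the space $\mathcal K_j$ is invariant under $V$. It is also invariant under the finite group $2^{-j}\mathbb Z/C_0\mathbb Z$ of vertical translations. A superscript $\chi$ will denote the component on which this group acts by the character $\chi$.

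*Step 2: a dimension bound.* We claim that, for every $\chi$,

$$
\dim\mathcal K_j^\chi\le d:=C\kappa rL^{3/2}.\tag{4.3}
$$

Apply $E_j'$ to the finitely supported inputs of character $\chi$ and scales $\ge j$ in $\{x_1\le b_-\}$. The resulting $g$-tuples of arrays are supported in a common left half-cylinder, so they form a submodule of a free $\mathbb C[U]$-module of rank $g$. As $\mathbb C[U]$ is a principal ideal domain, this submodule has at most $g$ generators. The map $P_+E_j''$ sends it onto $\mathcal K_j^\chi$ and intertwines $U$ with $V$. Therefore, for every integer $n\ge1$,

$$
\dim\mathcal K_j^\chi\le gn+\dim V^n\mathcal K_j^\chi.\tag{4.4}
$$

The space $V^n\mathcal K_j$ is a translate of the range of the block of $Z_j-Z_{j+1}$ from $\{x_1\le b_-\}$ to $\{x_1>b_++n2^{-j}\}$. For each of the networks $Z_j$ and $Z_{j+1}$, define gates as in Proposition 4.3, now using the fronts

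$$
O_l=\{x_1\le b_-+ln2^{-j}/L\},\qquad0\le l\le L.
$$

The corresponding block factors linearly through the gate values, and the factorization commutes with the vertical translations.

A gate of scale $i\ge j$ satisfies $2^{i-j}<rL/n$ and lies in one of the last $r$ columns of $G_i$ behind the front. The nodes in one column form at most $\kappa2^{i-j}$ orbits of the vertical group, and each orbit contributes one dimension to the component $\chi$. Summing over scales, layers and the two networks gives

$$
\dim V^n\mathcal K_j^\chi\le2L\sum_{1\le2^{i-j}<rL/n}\kappa r2^{i-j}\le\frac{4\kappa r^2L^2}n.
$$

Taking $n=\lceil r\sqrt L\rceil$ in (4.4) proves (4.3).

*Step 3: the spectrum is flat modulo aliasing.* Let $\mathcal F_j=\sum_{i\ge j}\mathcal K_i$, and let $\mathcal N_j$ be the orthogonal complement of $\mathcal F_{j+1}$ in $\mathcal F_j$. The operator $V$ of scale $j$ is a power of the corresponding operator of each finer scale. Hence both $\mathcal F_j$ and $\mathcal F_{j+1}$ are invariant under $V$ and under the vertical group of scale $j$. In particular, $\dim\mathcal N_j^\chi\le\dim\mathcal K_j^\chi\le d$.

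On both spaces $V$ is nilpotent, since it eventually shifts every array out of $\{x_1>b_+\}$. If $(w_i)$ is an orthonormal basis of $\mathcal N_j^\chi$, it follows that

$$
\sum_i\langle U^nw_i,w_i\rangle=\operatorname{tr}\big(V^n|_{\mathcal F_j^\chi}\big)-\operatorname{tr}\big(V^n|_{\mathcal F_{j+1}^\chi}\big)=0\qquad(n\ge1).\tag{4.5}
$$

By conjugation, the left side also vanishes for $n\le-1$.

The frequencies of the cylinder are $\zeta\in\mathbb R\times C_0^{-1}\mathbb Z$. The Plancherel measure is $d\zeta_1$ times $C_0^{-1}$ times counting measure. On the scales $\ge j$, the isometry $W^*$ commutes with translations by $G_j$. The Fourier transforms of the functions $u_i=W^*w_i$ are therefore supported in the coset $\zeta_2\in\zeta_\chi+2^j\mathbb Z$ determined by $\chi$. By Plancherel's theorem, (4.5) says that all nonconstant Fourier coefficients of the $2^j$-periodic function

$$
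\zeta_1\longmapsto\sum_i\sum_{l\in\mathbb Z^2}\big|\hat u_i\big((\zeta_1,\zeta_\chi)+2^jl\big)\big|^2
$$

vanish. This function thus equals $C_02^{-j}\dim\mathcal N_j^\chi$ almost everywhere.

Different characters occupy different cosets. If $u$ now runs through the union of these bases over all $\chi$, which is an orthonormal basis of $W^*\mathcal N_j$, then

$$
\sum_u\sum_{l\in\mathbb Z^2}|\hat u(\zeta+2^jl)|^2\le C_02^{-j}d\qquad\text{for almost every }\zeta.\tag{4.6}
$$

*Step 4: counting the streak frequencies.* Because $v$ is an integer vector, the distinct points $sv$ fall into at most $2^j$ classes modulo $2^j\mathbb Z^2$. So (4.6) gives $\sum_u\sum_s|\hat u(\zeta+sv)|^2\le C_0d$. By Lemma 4.1(c) and the Cauchy–Schwarz inequality,

$$
\big\|F_+^*|_{\mathcal N_j}\big\|_{\rm HS}^2
\le\|\hat a_+\|_{L^1}\int|\hat a_+(\zeta)|\sum_u\sum_s|\hat u(\zeta+sv)|^2\,d\zeta\lesssim d.
$$

The range of $P_+ZF_-$ lies in $\mathcal F_0=\bigoplus_j\mathcal N_j$, and only $O(\log(\tau L))$ summands are nonzero. Using (4.2), we conclude that

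$$
\frac S{N^2}\lesssim\|F_+^*ZF_-\|_{\rm HS}^2\le\big\|F_+^*|_{\mathcal F_0}\big\|_{\rm HS}^2\,\|ZF_-\|^2\lesssim\frac{d\log(\tau L)}{N^2}.
$$

This proves (4.1). The last assertion follows at once when $\tau L\le\rho^{-1}$. Otherwise $L\ge\max\{1,D/\tau\}\ge(D/\tau)^{2/3}$. ∎

**Remark 4.5.** The bound persists if soft thresholdings with nonnegative thresholds are inserted between the layers, provided that the resulting map satisfies $\|f(w)-\mathbf Tw\|\le\rho\|w\|$ for all $w$. Indeed, $f(tw)/t\to Zw$ as $t\to\infty$.

## 5 Networks of nearly optimal depth

We first show how small filters can apply a sparse periodic matrix. We then approximate $\mathbf T$ by sums of products of such matrices.

### 5.1 Sparse matrices from small filters

A *program* operates on registers, each of which is an array on some grid $G_j$. Registers other than the inputs start at zero. There are two kinds of instructions:

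1. Replace $u$ by $u+\sigma u'$, where $\sigma\in\mathbb R$ and $u'$ is restricted, or extended by zero, to the grid of $u$. We allow $u'=u$.
2. Translate a register by at most $r$ steps of its grid in each direction.

A *local program* may also multiply a register pointwise by a fixed bounded array.

**Lemma 5.1.** *Fix an integer $b\ge1$. Consider a program with $n$ instructions and at most $4^b$ registers on each of $G_0,\dots,G_{j_*}$, where $j_*+b<J$. Suppose that its inputs and outputs are subbands of these scales. Then the map it computes, extended by zero on the finer subbands, is a product of $O_b(n+j_*+1)$ convolutional layers. The same holds for local programs and local layers.*

*Proof.* Store the registers of scale $j$ in the subband $(j+b,\mathrm v)$, one on each coset of $G_j$. To move a register into an empty subband of scale $j$, translate its coset onto $G_j$, downsample, subtract the upsampled copy from the storage, and translate back. This takes $O_b(1)$ layers, as does the reverse move. An instruction is executed by moving its operands to the subbands of types $\mathrm h$ and $\mathrm d$, applying one layer, and moving them back.

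At the start, erase the scales above $j_*$ and store the inputs in decreasing order of scale. At the end, erase the registers that are not outputs and retrieve the others in increasing order of scale. With these orders, every destination is empty when it is needed. ∎

We use the following theorem of Beneš [1]: every permutation of $\{0,1\}^n$ is a product of at most $2n-1$ permutations, each of which leaves all digits but a fixed one unchanged.

**Lemma 5.2.** *Let $m=4^p\ge4$ and $d\ge1$. Let $A$ be a matrix on $G_{j+p}$ that commutes with translations by $G_j$. Suppose that, modulo these translations, $A$ has at most $m$ nonzero entries, each joining points at distance at most $d2^{-j}$. Then $A$ is computed by a program with $O(1)$ registers on $G_j$ and $G_{j+p}$, of length*

$$
O\Big(\log^2(md)\,\big(m+d\sqrt m/\tau\big)\Big).
$$

*For a local program, the summand $m$ can be replaced by $1$.*

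*Proof.* Call the $m$ points of $G_{j+p}\cap[0,2^{-j})^2$ *slots*. The content of the slot $z$ of a register $u$ is the array $u(z+\cdot)$ on $G_j$.

A *mask* multiplies the content of each slot by a scalar. In a local program this is one instruction. Otherwise it takes $O(m)$ instructions: translate the source and an empty destination together, one step at a time, so that each slot in turn lies on $G_j$. At each stop, restrict the source to $G_j$ and add the required multiple of the result to the destination. Finally, translate back.

Label the slots by the $2p$ binary digits of their coordinates. A permutation that changes only one digit is a sum of three masks, each followed by a translation by fewer than $\sqrt m$ steps. By Beneš's theorem, any permutation of the slots takes $O(p)$ masks and translations.

Each entry of $A$ specifies a source slot, a target slot, a weight and a shift in $G_j$ of size $O(d2^{-j})$. Assign a separate slot to each entry, and proceed as follows.

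1. Copy each source into the slots of its entries. After placing the first copy, double the number of copies at most $2p$ times. Each round uses a mask, a permutation and an addition.
2. Apply the weights with a mask.
3. Apply the shifts one coordinate, sign and binary digit at a time. Each of these $O(\log(2d))$ rounds splits the register with a mask, translates one part, and adds the two parts.
4. Add up the slots with a common target, using the transpose of the procedure in item 1.

Altogether there are $O(p^2+\log(2d))$ masks, additions and translations. Each translation is by $O(d\sqrt m)$ steps, and so takes $O(1+d\sqrt m/\tau)$ instructions. ∎

### 5.2 Sampling along the edges

Let $\omega'=(\cos\Gamma,-\sin\Gamma)$ and write $x=y_1\omega+y_2\omega'$. In these coordinates the cone in (1.1) is $\{y_1y_2>0\}$. For $\theta=(\theta_1,\theta_2)\in[1,\infty)^2$, put

$$
|x|_\theta=|(\theta_1y_1,\theta_2y_2)|,\qquad
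B_\theta=\big\{\xi:\ |(\xi\cdot\omega/\theta_1,\ \xi\cdot\omega'/\theta_2)|\le1\big\}.
$$

Thus $B_\theta$ is the unit ball of the dual norm.

We need sampling lattices adapted to $B_\theta$ that have a prescribed square period. The construction, given in Appendix B, is the usual one for reconstructing rank-one lattices (see [14]).

**Lemma 5.3.** *Let $M$ be a power of two and $n=\#(M\mathbb Z^2\cap8B_\theta)$. There are lattices $Y\subset X$ such that $X$ contains $M^{-1}\mathbb Z^2$ with index at most $2n$, distinct points of $Y$ have $|\cdot|_\theta$-distance at least $1/16$, and $\operatorname{covol}(Y)\lesssim1$. Moreover,*

$$
\int f=\operatorname{covol}(Y)\sum_{y\in y_0+Y}f(y)\tag{5.1}
$$

*for every $y_0\in\mathbb R^2$ and every Schwartz function $f$ with spectrum in $6B_\theta$.*

The arithmetic of $\Gamma$ enters through the estimate

$$
\#\{v\in\mathbb Z^2:\rho|v|+|v\cdot\omega|\le t\}\lesssim1+Dt+t^2/\rho\qquad(t>0).\tag{5.2}
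$$

To see it, note that the condition defines a symmetric convex set of area at most $4t^2/\rho$. If its lattice points are collinear, there are at most $1+2Dt$ of them, by the definition of $D$. Otherwise, Pick's theorem bounds their number by twice the area plus two. By reflection, (5.2) also holds for $\omega'$.

### 5.3 A factorization of the bowtie filters

We smooth along each edge over successively doubled lengths, and sample more sparsely at each step. This principle is used in fast multilevel line integration [3]. Here the period of each sampling lattice is chosen to balance the two costs in Lemma 5.2.

**Proposition 5.4.** *The upper bounds in (3.1) and (3.2) hold.*

*Proof.* Choose powers of two

$$
2^{i_*}\asymp\ell^2/\rho,\qquad\lambda\asymp\ell^5,\qquad\Theta=2^{j_1}=\lambda2^{i_*}.
$$

Let $\mu\ge1$ be another power of two, to be fixed at the end, and set

$$
m_\mu=1+\frac D\mu+\frac1{\rho\mu^2}.
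$$

*Step 1: decomposition of the kernel.* Take an even Gevrey bump $\beta$ supported in $\frac12\le|t|\le2$, with $\sum_{n\in\mathbb Z}\beta(2^nt)=1$ for $t\ne0$. For $i\in\mathbb Z^2$, let

$$
k_i(x)=k(x)\,\beta(2^{i_1}y_1)\,\beta(2^{i_2}y_2).
$$

This vanishes unless $i_1,i_2\ge-C$. The support of $k_i$ avoids both edges, and $|x|\asymp2^{-\min(i_1,i_2)}$ there. Hence, in the variables $(2^{i_1}y_1,2^{i_2}y_2)$, the functions $2^{-\min(i_1,i_2)}k_i$ are Gevrey bumps with uniform constants. It follows that

$$
\|k_i\|_{L^1}\lesssim2^{-\max(i_1,i_2)},\qquad
|\hat k_i|\lesssim e^{-c\sqrt\lambda}\ \text{ outside }B_{\theta^*},\tag{5.3}
$$

where $\theta^*=(\lambda2^{i_1},\lambda2^{i_2})$.

Discarding the terms with $\max(i_1,i_2)>i_*$ changes $T$ by $O(i_*2^{-i_*})=O(\rho/\ell)$. There remain $O(\ell^2)$ terms, each with $\theta^*\in[1,\Theta]^2$. By (2.1), replacing $T$ with $\mathbb P_{j_1}T\mathbb P_{j_1}$ costs $O(1/\Theta)$.

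The fast wavelet transform and its inverse are programs of length $O(\ell)$. It therefore suffices to apply the convolution with one $k_i$, in the scaling function basis of scale $j_1$, with error $O(\rho^2)$. The different terms are processed one after another and added in one register.

*Step 2: the lattices.* For $0\le s\le j_1$, define

$$
\theta^s=\theta^{2j_1+1-s}=\big(\max\{2^{-s}\Theta,\theta_1^*\},\ \max\{2^{-s}\Theta,\theta_2^*\}\big).
$$

Put $s_*=2j_1+2$ and $\theta^{-1}=\theta^{s_*}=(\Theta,\Theta)$. This sequence descends from $(\Theta,\Theta)$ to $\theta^*$ and returns, and each coordinate changes by a factor of at most two at each step. Writing $\theta^s_{\min}$ and $\theta^s_{\max}$ for the smaller and the larger coordinate, let

$$
M_s=\min\{\theta^s_{\max},\ \mu\theta^s_{\min}\},\qquad n_s=\#(M_s\mathbb Z^2\cap8B_{\theta^s}).
$$

We claim that

$$
n_s\lesssim(\theta^s_{\max}/M_s)^2,\qquad n_s\lessapprox m_\mu.\tag{5.4}
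$$

The first bound holds because $B_{\theta^s}$ has diameter $O(\theta^s_{\max})$. It implies the second if $M_s=\theta^s_{\max}$. Otherwise $M_s=\mu\theta^s_{\min}\ge\mu$. Then $M_sv\in8B_{\theta^s}$ implies $\rho|v|\lesssim\rho\Theta/\mu\lessapprox1/\mu$, and also that $|v\cdot\omega|$ or $|v\cdot\omega'|$ is at most $8/\mu$. The second bound now follows from (5.2).

For $0\le s<s_*$, let $Y_s\subset X_s$ be given by Lemma 5.3 for $\theta^s$ and $M_s$. Set $X_{-1}=Y_{-1}=X_{s_*}=G_{j_1}$.

*Step 3: an exact factorization.* Fix an even Gevrey bump $0\le\phi\le1$, equal to $1$ on the unit disc and supported in the disc of radius $2$. Define $h_\theta$ by

$$
\hat h_\theta(\xi)=\phi(\xi\cdot\omega/\theta_1,\ \xi\cdot\omega'/\theta_2).
$$

Let $\varphi=\psi^{(\mathrm f)}_{j_1,0}$. For $0\le s\le s_*$ put $g_s=h_{\theta^s}$, with the three exceptions

$$
g_0=h_{\theta^0}*\varphi,\qquad g_{j_1+1}=h_{\theta^*}*k_i,\qquad g_{s_*}=h_{\theta^{s_*}}*\varphi(-\,\cdot).
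$$

Given a finitely supported array $(c_y)$ on $G_{j_1}$, define the Schwartz functions

$$
u_0=\sum_yc_y\,g_0(\cdot-y),\qquad u_s=g_s*u_{s-1}.
$$

The map $c\mapsto u_{s_*}|_{G_{j_1}}$ is the matrix, in the scaling function basis, of the Fourier multiplier $\hat k_i\prod_s\hat h_{\theta^s}$. The product $\prod_s\hat h_{\theta^s}$ takes values in $[0,1]$ and equals $1$ on $B_{\theta^*}$. By (5.3), this matrix differs from the required one by $O(e^{-c\sqrt\lambda})$.

Let $1\le s\le s_*$ and $M=\min\{M_{s-1},M_s\}$. Write $[x]=M^{-1}\lfloor Mx\rfloor$, coordinatewise. The function $y\mapsto g_s(x-y)u_{s-1}(y)$ has spectrum in $2B_{\theta^s}+2B_{\theta^{s-1}}\subset6B_{\theta^{s-1}}$. So (5.1) gives

$$
u_s(x)=\operatorname{covol}(Y_{s-1})\sum_{y\in[x]+Y_{s-1}}g_s(x-y)\,u_{s-1}(y),\qquad x\in X_s.
$$

Since $[x]+Y_{s-1}\subset X_{s-1}$, this defines a matrix $A_s$ from arrays on $X_{s-1}$ to arrays on $X_s$. It commutes with translations by $M^{-1}\mathbb Z^2$. The definition of $u_0$ gives a matrix $A_0$ of the same kind, and

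$$
u_{s_*}|_{G_{j_1}}=A_{s_*}\cdots A_0\,c.
$$

*Step 4: truncation.* The kernel $k_i$ is supported in $\{|z|_{\theta^*}\le3\lambda\}$, and $\varphi$ is supported in $\{|z|_{\theta^0}\le3\lambda\}$. By the decay of $h_\theta$,

$$
|g_s(z)|\le\rho^{-C}\exp\big(-c\,(|z|_{\theta^{s-1}}-3\lambda)_+^{1/2}\big).
$$

Obtain $\tilde A_s$ from $A_s$ by deleting the entries with $|x-y|_{\theta^{s-1}}>4\lambda$. We have $|z|_\theta\gtrsim|z|$, and by (5.4) each $X_s$ has at most $\rho^{-C}$ points in any unit square. Schur's test gives

$$
\|A_s\|,\ \|\tilde A_s\|\le\rho^{-C},\qquad\|A_s-\tilde A_s\|\le\rho^{-C}e^{-c\sqrt\lambda}.
$$

There are $O(\ell)$ factors. Truncation therefore changes their product by at most $\exp(C\ell^2-c\ell^{5/2})\le\rho^2$.

*Step 5: the number of layers.* Each square cell of $M_s^{-1}\mathbb Z^2$ contains at most $2n_s$ points of $X_s$. Move them injectively and periodically, within their cells, to the coarsest dyadic grid that has enough points per cell. This identifies arrays on $X_s$ with registers. For $X_{-1}$ and $X_{s_*}$ nothing is moved.

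By the separation of $Y_{s-1}$, each row of $\tilde A_s$ has $O(\lambda^2)$ nonzero entries. After the identification, they join points at distance $O(\lambda/\theta^{s-1}_{\min}+1/M)$. Also, $M_s/M_{s-1}\in[\frac12,2]$. Embedding the two registers in a common grid, we can thus apply Lemma 5.2 with

$$
2^j=M,\qquad m\asymp\lambda^2(n_{s-1}+n_s)\lessapprox m_\mu,\qquad d\lesssim\lambda\min\{\mu,\Theta\}.
$$

Here $\log(md)\lesssim\ell$. By (5.4), the finest grid used has $M\sqrt m\lesssim\lambda\Theta\asymp\ell^{12}/\rho$ points per unit length. Registers are reused, so a bounded number per scale suffices. In view of (2.2), Lemma 5.1 converts the program into layers.

The total error is $O(\rho/\ell+1/\Theta+\ell^2\rho^2)$, which is at most $\rho$. We have shown that

$$
L_{\rm conv}\lessapprox m_\mu+\frac{\mu\sqrt{m_\mu}}\tau,\qquad
L_{\rm loc}\lessapprox1+\frac{\mu\sqrt{m_\mu}}\tau.\tag{5.5}
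$$

For local layers take $\mu=1$. Then $m_\mu\lesssim\rho^{-1}$, which gives (3.2). For convolutional layers, let $L_0$ be the right side of (3.1) and take $\mu\asymp\tau\sqrt{L_0}$. Since $D\le\tau L_0^{3/2}$ and $\rho^{-1}\le\tau^2L_0^2$, we have $m_\mu\lesssim L_0$. Then (5.5) gives $L_{\rm conv}\lessapprox L_0$. ∎

**Remark 5.5.** For the full-angle kernel $\eta(x)/|x|$, use dyadic annuli in Step 1 and orthonormal coordinates in place of $(y_1,y_2)$. Then $\theta_1^s=\theta_2^s=M_s$, so $n_s=O(1)$ and $d=O(\lambda)$. The depth is polylogarithmic already for $\tau=3$, in agreement with [2, 8]. The powers of $\rho^{-1}$ in Theorem 3.1 are thus due to the two edges of the bowtie.

## 6 Conclusions

The large filters of ΨDONet can be replaced by compositions of small ones without adding channels, and (1.2) gives the cost up to logarithms. For almost every angle, polylogarithmically many layers reduce the required filter size from $\rho^{-1}$ to $\rho^{-1/2+o(1)}$. For rational slopes, weight sharing prevents this reduction, and it raises the depth exponent for filters of fixed size from $1/2$ to $2/3$.

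The results are asymptotic, and we have not optimized the logarithmic factors. They concern the approximation of the normal operator, not the reconstruction error of a trained network. The lower bound $\rho^{-1/2}/\tau$ applies to all continuous local networks on a finite image, whereas the arithmetic term is proved for convolutional networks acting on the whole plane. It remains open whether biases, nonlinear activations or boundary effects allow a network with shared weights to reach the exponent $1/2$ at every angle.

## Appendix A. Proof of Lemma 4.1

Define $\Phi_\pm:\mathbb C^S\to L^2(\mathbb R^2)$ by

$$
\Phi_\pm c=a_\pm\sum_{s=S}^{2S-1}c_se_{sv}.
$$

The sum depends only on $x\cdot v/|v|$ and has period $1/|v|\le1$ in that variable, so $\|\Phi_\pm\|\lesssim1$. Let $\partial$ be the derivative in the direction $v/|v|$, and let $h=\sum_sc_se_{sv}/(2\pi is|v|)$. Then $\Phi_\pm c=\partial(a_\pm h)-(\partial a_\pm)h$. With (2.1), this gives

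$$
\|\Phi_\pm c\|_{H^{-1}}\lesssim\|c\|/N,\qquad\|T\mathbb P_J\Phi_\pm\|\lesssim1/N.\tag{A.1}
$$

The diagonal entries of $\Phi_+^*T\Phi_-$ are $\widehat{k\gamma}(sv)$, where $\gamma(z)=\int a_+(x)a_-(x-z)\,dx$. The function $\gamma$ is smooth and nonnegative, and it is positive at $\omega/2$. On its support, $z=t\omega+n\omega^\perp$ satisfies $|t-\frac12|\le\frac18$ and $k(z)=\mathbf 1_{\{n<0\}}/|z|$, where $\omega^\perp=(-\sin\Gamma,\cos\Gamma)$.

For $\xi=sv$ we have $|\xi\cdot\omega|\le1$ and $N\le|\xi|\le2N$. Two integrations by parts in $n$ give

$$
\widehat{k\gamma}(\xi)=\frac{i}{2\pi\,\xi\cdot\omega^\perp}\int\frac{\gamma(t\omega)}t\,e^{-2\pi it\,\xi\cdot\omega}\,dt+O(N^{-2}).
$$

The phase in the integral stays within $\pi/4$ of its value at $t=\frac12$. Hence $|\widehat{k\gamma}(\xi)|\gtrsim1/N$ if $S_0$ is large.

By (2.1), the matrix $A=\Phi_+^*\mathbb P_JT\mathbb P_J\Phi_-$ differs from $\Phi_+^*T\Phi_-$ by $O(2^{-J})$ in norm. For small $c_0$, its diagonal entries also have modulus $\gtrsim1/N$. Thus

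$$
\|A\|_{\rm HS}\gtrsim\sqrt S/N,\qquad\|A\|\lesssim1/N.
$$

Only a bounded number of wavelets meet the support of $a_\pm$ and have position outside $Q_\pm$. Let $P$ be the orthogonal projection of $\mathbb C^S$ onto the subspace where the corresponding coefficients of $\Phi_+c$ and $\Phi_-c$ vanish. Its kernel has bounded dimension. Set $F_\pm=W\Phi_\pm P$.

The support condition and (c) hold by construction, and (a) follows from (A.1). Moreover, $F_+^*\mathbf TF_-=PAP$ differs from $A$ by a matrix of bounded rank and norm $O(1/N)$. This proves (b) when $S_0$ is large.

For (d), write the scaling function as a smooth function plus a function of small $L^2$ norm, both supported in a fixed ball. At scale $j$, the synthesis operator of the second part has small norm into $L^2$. That of the first part has norm at most $C_\varepsilon2^j$ into $H^1$. By duality,

$$
\|(I-\Pi_j)Wf\|=\|\mathbb P_jf\|\le\varepsilon\|f\|+C_\varepsilon2^j\|f\|_{H^{-1}}.
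$$

Now (d) follows from (A.1). ∎

## Appendix B. Proof of Lemma 5.3

Choose a prime $\mathfrak p$ with $n<\mathfrak p\le2n$. No nonzero $v\in\mathbb Z^2$ with $Mv\in8B_\theta$ is divisible by $\mathfrak p$, since otherwise the segment from $0$ to $Mv$ would contain more than $n$ points of $M\mathbb Z^2$.

For uniformly random $z\in(\mathbb Z/\mathfrak p\mathbb Z)^2$, each such $v$ satisfies $v\cdot z=0$ with probability $1/\mathfrak p$. There are fewer than $\mathfrak p$ of these vectors, so some $z$ avoids all these events. The lattice

$$
X^\perp=\{Mv:\ v\in\mathbb Z^2,\ v\cdot z\equiv0\pmod{\mathfrak p}\}
$$

has index at most $\mathfrak p$ in $M\mathbb Z^2$ and meets $8B_\theta$ only at the origin. Let $X$ be its dual lattice.

Measure frequencies in the Euclidean norm whose unit ball is $B_\theta$. A Lagrange-reduced basis $b_1,b_2$ of $X^\perp$ has lengths greater than $8$ and an angle between $60^\circ$ and $120^\circ$. Put $b_l'=b_l/\lfloor|b_l|/8\rfloor$, so that $8\le|b_l'|<16$. Let $Y^\perp\supset X^\perp$ be the lattice generated by $b_1',b_2'$, and let $Y\subset X$ be its dual.

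Every nonzero vector of $Y^\perp$ has length at least $8\sin60^\circ>6$. Hence (5.1) follows from the Poisson summation formula, and $\operatorname{covol}(Y)\lesssim(\theta_1\theta_2)^{-1}\le1$. Finally, a nonzero $y\in Y$ has a nonzero integer pairing with $b_1'$ or $b_2'$, which gives $|y|_\theta\ge1/16$. ∎
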